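\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\proof}{\par\noindent{\bf Proof: }}
\newcommand{\QED}{\quad\rule{4pt}{8pt}\par\medskip}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Mod}{\mathrm{Mod}}

\title{A Short Proof of the Representation Theorem for Cumulative Logics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lehmann proved that every operation satisfying Inclusion and Cumulativity
is represented by a choice function that is defined on all sets of models
and satisfies Contraction, Local Cumulativity and Consistency. We give a
proof that needs no lemma and uses each of the two hypotheses once. Every
set of formulas is taken as a model, and the choice function is given by
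one formula. A variant of the argument yields a definability-preserving
choice function and, under Weak Compactness and Lehmann's rules for
conjunction and negation, classical models. The main construction also
shows that the conservative extension of a cumulative logic by these two
connectives can always be taken to be weakly compact.
\end{abstract}

\section{Introduction}

In~\cite{Leh02}, Lehmann studied the operations that satisfy Inclusion and
Cumulativity on a language with no structure. He called them C-logics.
They include the consequence operations that Engesser and
Gabbay~\cite{EG} attach to quantum states. His central result,
\cite[Theorem~2]{Leh02}, says that every C-logic is defined by a
well-behaved choice function on sets of models, and his treatment of the
connectives is built on it. The choice function must be defined, and must
behave well, on {\em all} sets of models, whether or not formulas can
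describe them.

Lehmann takes the consistent theories as models. He introduces an auxiliary
monotonic operation, the intersection of all theories that include a given
set, and proves absorption laws for it. He then defines the choice function
on definable sets, shows that it is well defined and checks its three
properties. Finally he extends it to all sets, shows that the extension is
well defined and checks the three properties again. Seven lemmas are used,
directly or indirectly.

This paper proves the same statement directly. The whole proof is in
Section~\ref{sec:rep}, and it uses nothing but the definitions.
Sections~\ref{sec:given} and~\ref{sec:conn} are supplements. They recover
the additional features of Lehmann's model and his completeness and
conservative extension theorems for conjunction and negation.

\subsection{Reflections on the proof}

Two changes remove the work. The first is to admit every set of formulas as
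a model. A set $A$ is then the least of its own models, so it can be read
off from them, and no auxiliary operation is needed. The second is to choose
a single model: from $X$, choose the set of consequences of what is true
throughout $X$, provided this set is a member of $X$. The rule makes sense
for every $X$, so nothing has to be extended. Local Cumulativity for this
rule is just one instance of Cumulativity.

\section{C-logics}

\subsection{Definition}

All definitions are those of~\cite{Leh02}. Fix a non-empty set $\cL$, whose
elements are called formulas.

\begin{definition}
An operation $\cC : 2^{\cL} \rightarrow 2^{\cL}$ is a {\em C-logic} iff,
for all $A, B \subseteq \cL$:
\[
{\bf Inclusion} \quad A \subseteq \cC(A),
\]
\[
{\bf Cumulativity} \quad
A \subseteq B \subseteq \cC(A) \Rightarrow \cC(B) = \cC(A).
\]
\end{definition}

\subsection{fC-models}

Let $\cM$ be any set and $\models$ any relation between $\cM$ and $\cL$.
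For $A \subseteq \cL$ and $X \subseteq \cM$ write
\[
\widehat{A} = \Mod(A) = \{ m \in \cM \mid \forall a \in A,\ m \models a \},
\]
\[
\overline{X} = \{ a \in \cL \mid \forall m \in X,\ m \models a \}.
\]
Both maps reverse inclusions, and $\overline{\emptyset} = \cL$.

\begin{definition}
A triple $\langle \cM, \models, f \rangle$, where
$f : 2^{\cM} \rightarrow 2^{\cM}$, is a {\em restricted fC-model} iff, for
all $X, Y \subseteq \cM$:
\[
{\bf Contraction} \quad f(X) \subseteq X,
\]
\[
{\bf Local\ Cumulativity} \quad
f(X) \subseteq Y \subseteq X \Rightarrow f(Y) = f(X),
\]
\[
{\bf Consistency} \quad f(X) = \emptyset \Rightarrow X = \emptyset.
\]
It is an {\em fC-model} iff the first two conditions hold. It
{\em represents} $\cC$ iff $\cC(A) = \overline{f(\widehat{A})}$ for every
$A \subseteq \cL$.
\end{definition}

\subsection{Soundness}

For completeness we recall the easy direction, with Lehmann's argument.

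\begin{theorem}[Lehmann]
\label{the:sound}
An operation represented by an fC-model is a C-logic.
\end{theorem}
\proof
Contraction gives $f(\widehat{A}) \subseteq \widehat{A}$, that is,
$A \subseteq \cC(A)$. If $A \subseteq B \subseteq \cC(A)$, then
$f(\widehat{A}) \subseteq \widehat{B} \subseteq \widehat{A}$. Local
Cumulativity gives $f(\widehat{B}) = f(\widehat{A})$, whence
$\cC(B) = \cC(A)$.
\QED

\subsection{Representation}
\label{sec:rep}

\begin{theorem}[Lehmann]
\label{the:rep}
Every C-logic $\cC$ is represented by a restricted fC-model.
\end{theorem}
\proof
Let $\cM = 2^{\cL}$ and let $m \models a$ iff $a \in m$. Thus $\widehat{A}$
is the set of supersets of $A$, and $\overline{X}$ is the intersection of
the members of $X$. Put
\begin{equation}
\label{eq:f}
f(X) =
\begin{cases}
\{ \cC(\overline{X}) \} & \text{if } \cC(\overline{X}) \in X, \\
X & \text{otherwise.}
\end{cases}
\end{equation}
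Contraction and Consistency hold because $f(X)$ is either $X$ or a
one-element subset of $X$.

For Local Cumulativity, let $f(X) \subseteq Y \subseteq X$. If $f(X) = X$,
then $Y = X$ and we are done. If not, $\cC(\overline{X}) \in Y \subseteq X$,
and taking intersections gives
\[
\overline{X} \subseteq \overline{Y} \subseteq \cC(\overline{X}).
\]
By Cumulativity, $\cC(\overline{Y}) = \cC(\overline{X}) \in Y$, so
$f(Y) = \{ \cC(\overline{X}) \} = f(X)$.

Finally, the supersets of $A$ have intersection $A$, and $\cC(A)$ is one of
them by Inclusion. Hence $f(\widehat{A}) = \{ \cC(A) \}$ and
$\overline{f(\widehat{A})} = \cC(A)$.
\QED

Notice that $\cM$ and $\models$ depend only on the language. They are the
same for all C-logics on $\cL$.

\subsection{Representation over a given set of models}
\label{sec:given}

The model built in~\cite{Leh02} has two features that
Theorem~\ref{the:rep} does not ask for and that the model above does not
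have in general. None of its elements satisfies all formulas, and its choice
function {\em preserves definability}: it maps sets of the form
$\widehat{A}$ to sets of that form. To obtain both, it is enough to replace
the singleton in~(\ref{eq:f}) by a set of models.

Call $A$ {\em inconsistent} iff $\cC(A) = \cL$, {\em consistent} otherwise,
and a {\em theory} iff $\cC(A) = A$.

\begin{theorem}
\label{the:given}
Let $\cC$ be a C-logic, and let $\cM$ and $\models$ be such that, for every
$A \subseteq \cL$:
\begin{enumerate}
\item[(i)] every formula true in all models of $\cC(A)$ belongs to $\cC(A)$;
\item[(ii)] if $A$ is inconsistent, then $\widehat{A} = \emptyset$.
\end{enumerate}
Then $\cC$ is represented by a restricted fC-model
$\langle \cM, \models, f \rangle$ in which $f(\widehat{A}) = \Mod(\cC(A))$
for every $A$.
\end{theorem}
\proof
Let $g(X) = \Mod(\cC(\overline{X}))$. By~(i),
$\overline{g(X)} = \cC(\overline{X})$. Put $f(X) = g(X)$ if
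$g(X) \subseteq X$, and $f(X) = X$ otherwise. Contraction is clear.

For Consistency, only the case $g(X) = \emptyset$ needs attention. Then
$\cC(\overline{X}) = \overline{\emptyset} = \cL$, and~(ii) gives
$X \subseteq \Mod(\overline{X}) = \emptyset$.

For Local Cumulativity, let $f(X) \subseteq Y \subseteq X$. As before we may
suppose $f(X) \neq X$, so that $f(X) = g(X)$. Then
$\overline{X} \subseteq \overline{Y} \subseteq \overline{g(X)} =
\cC(\overline{X})$. By Cumulativity $g(Y) = g(X) \subseteq Y$, so
$f(Y) = f(X)$.

Now let $X = \widehat{A}$. Inclusion gives $\Mod(\cC(A)) \subseteq X$, so
$A \subseteq \overline{X} \subseteq \cC(A)$ by~(i). By Cumulativity,
$g(X) = \Mod(\cC(A)) \subseteq X$. Hence $f(X) = \Mod(\cC(A))$, and
$\overline{f(X)} = \cC(A)$ by~(i).
\QED

Two standard facts are needed to apply this result.

\begin{lemma}
\label{le:std}
In a C-logic, every $\cC(A)$ is a theory, and every superset of an
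inconsistent set is inconsistent.
\end{lemma}
\proof
Apply Cumulativity to $A \subseteq \cC(A) \subseteq \cC(A)$ for the first
claim, and to $A \subseteq B \subseteq \cL = \cC(A)$ for the second.
\QED

\begin{corollary}
\label{co:th}
Every C-logic is represented by a restricted fC-model whose elements are the
consistent theories, with $m \models a$ iff $a \in m$, and whose choice
function preserves definability.
\end{corollary}
\proof
Lemma~\ref{le:std} gives~(ii). It also shows that $\cC(A)$ is either $\cL$
or an element of $\cM$, and in both cases~(i) is immediate.
\QED

\subsection{Connectives in C-logics}
\label{sec:conn}

Suppose now that $\cL$ is closed under $\wedge$ and $\neg$, and read commas
in the argument of $\cC$ as unions. The following conditions come
from~\cite{Leh02}.
\begin{itemize}
\item {\bf $\wedge$-R}: $\cC(A, a \wedge b) = \cC(A, a, b)$.
\item {\bf $\neg$-R1}: $\cC(A, a, \neg a) = \cL$.
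\item {\bf $\neg$-R2}: $\cC(A, \neg a) = \cL$ implies $a \in \cC(A)$.
\item {\bf Weak Compactness}: every inconsistent set has a finite
inconsistent subset.
\end{itemize}
An element $m$ of $\cM$ is {\em classical} iff $m \models a \wedge b$ holds
exactly when $m \models a$ and $m \models b$, and $m \models \neg a$ holds
exactly when $m \not\models a$.

The next result is \cite[Theorem~4]{Leh02}. The use of maximal consistent
sets is the usual Lindenbaum argument and follows that paper.

\begin{theorem}[Lehmann]
\label{the:class}
A C-logic that satisfies the four conditions above is represented by a
restricted fC-model all of whose elements are classical.
\end{theorem}
\proof
Let $\cM$ be the set of maximal consistent sets, with $m \models a$ iff
$a \in m$. By Weak Compactness and Lemma~\ref{le:std}, the union of a
non-empty chain of consistent sets is consistent. By Zorn's lemma, every
consistent set is therefore included in an element of $\cM$.

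Let $m \in \cM$. By maximality, $B \subseteq m$ iff $m \cup B$ is
consistent. So $\wedge$-R shows that $a \wedge b \in m$ iff $a, b \in m$.
By $\neg$-R1, $m$ does not contain both $a$ and $\neg a$. If
$\neg a \notin m$, then $a \in \cC(m)$ by $\neg$-R2, and $\cC(m) = m$
because $\cC(m)$ is a consistent superset of $m$. Thus $m$ is classical.

It remains to check the hypotheses of Theorem~\ref{the:given}.
Lemma~\ref{le:std} gives~(ii). For~(i), let
$a \notin \cC(A) = \cC(\cC(A))$. By $\neg$-R2, the set
$\cC(A) \cup \{ \neg a \}$ is consistent. An element of $\cM$ that includes
it is a model of $\cC(A)$ in which $a$ fails.
\QED

The models used for Theorem~\ref{the:rep} are the truth assignments to the
language. This gives the conservative extension theorem,
\cite[Theorem~6]{Leh02}, with Weak Compactness as an additional conclusion.

\begin{theorem}
\label{the:cons}
Let $\cC$ be a C-logic on a non-empty set $P$ of atoms, and let $\cL$ be the
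set of formulas built from $P$ by $\wedge$ and $\neg$. There is a C-logic
$\cC'$ on $\cL$ that satisfies $\wedge$-R, $\neg$-R1, $\neg$-R2 and Weak
Compactness, and such that $\cC(A) = P \cap \cC'(A)$ for every
$A \subseteq P$.
\end{theorem}
\proof
Take $\cM = 2^{P}$ and $f$ as in~(\ref{eq:f}), and extend $\models$ to $\cL$
by the truth tables. The three conditions on $f$ do not mention $\models$,
so the result is a restricted fC-model for $\cL$. The operation $\cC'$ it
represents is a C-logic by Theorem~\ref{the:sound}. For $A \subseteq P$ we
still have $f(\widehat{A}) = \{ \cC(A) \}$, so $P \cap \cC'(A) = \cC(A)$.

No truth assignment satisfies all of $\cL$. Hence, for $A \subseteq \cL$, we
have $\cC'(A) = \cL$ iff $f(\widehat{A}) = \emptyset$, which holds iff
$\widehat{A} = \emptyset$. This gives $\neg$-R1 and, by the compactness of
propositional calculus, Weak Compactness. It also gives $\neg$-R2: if
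$A \cup \{ \neg a \}$ has no model, then $a$ holds throughout
$\widehat{A} \supseteq f(\widehat{A})$. Lastly, the two sets of premises in
$\wedge$-R have the same models.
\QED

Here a set $A \subseteq P$ with $\cC(A) = P$ entails every atom in $\cC'$,
but it does not entail every formula. If inconsistent sets are to remain
inconsistent, one should start from Corollary~\ref{co:th} instead, as
in~\cite{Leh02}, and give up the claim of Weak Compactness.

\subsection{Connection with previous work}

The closest work is~\cite{Leh02}. The framework and the statements of
Theorems~\ref{the:sound}, \ref{the:rep} and~\ref{the:class} are Lehmann's,
and so is the way the connectives are added in Theorem~\ref{the:cons}. The
model of Corollary~\ref{co:th} is also his: Theorem~\ref{the:given} describes
its two-stage choice function in closed form. He remarks, without giving a
construction, that one may have singleton values on definable sets if
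definability preservation is abandoned. He also uses the default value
$f(X) = X$. A similar default appears earlier, in Makinson's smallest
cumulative extension of a finitary operation \cite[Theorem~4.2]{FL}.

The idea that the consequences of $A$ should form a single best state among
those satisfying $A$ is older than~\cite{Leh02}. It underlies the
representation theorems of Kraus, Lehmann and Magidor~\cite{KLM} and of
Freund and Lehmann \cite[Theorem~4.5]{FL}. Cumulative operations on an
unstructured language go back to Makinson~\cite{Mak}. The models
of~\cite{KLM,FL}, which are also those of the recent~\cite{KMS}, use a
preference relation that is required to be smooth only on definable sets.
An arbitrary non-empty set may have no minimal element, so those theorems do
not by themselves supply the choice function of Theorem~\ref{the:rep}. Local
Cumulativity is known in choice theory as the Outcast property;
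see~\cite{Leh21}.

What is contributed here is formula~(\ref{eq:f}) on the full power set and
the proof it allows, together with the variant in Theorem~\ref{the:given}
and the Weak Compactness in Theorem~\ref{the:cons}. We have not seen this
proof in the literature, though we have not been able to compare it with the
later book~\cite{EGL}.

\section{Conclusions}

Theories, monotonic closure and definability are not needed to represent a
C-logic. Inclusion says that $\cC(A)$ is one of the models of $A$.
Cumulativity says that, once this model is chosen, it is still chosen after
other models are discarded. These two observations prove the theorem.

\begin{thebibliography}{9}

\bibitem{EG}
K.~Engesser and D.~M. Gabbay.
Quantum logic, Hilbert space, revision theory.
{\em Artificial Intelligence}, 136:61--100, 2002.

\bibitem{EGL}
K.~Engesser, D.~M. Gabbay and D.~Lehmann.
{\em A New Approach to Quantum Logic}.
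College Publications, 2007.

\bibitem{FL}
M.~Freund and D.~Lehmann.
Nonmonotonic inference operations.
arXiv:cs/0202031. Theorem numbers refer to this version.

\bibitem{KMS}
J.~Kontinen, A.~Meier and K.~Sauerwald.
Representation theorems for cumulative propositional dependence logics.
In {\em Proceedings of KR 2026}. arXiv:2602.21360.

\bibitem{KLM}
S.~Kraus, D.~Lehmann and M.~Magidor.
Nonmonotonic reasoning, preferential models and cumulative logics.
{\em Artificial Intelligence}, 44:167--207, 1990.

\bibitem{Leh02}
D.~Lehmann.
Connectives in quantum and other cumulative logics.
arXiv:cs/0205079, 2002.

\bibitem{Leh21}
D.~Lehmann.
Representing choice functions by a total hyper-order.
arXiv:2107.02798, 2021.

\bibitem{Mak}
D.~Makinson.
General theory of cumulative inference.
In {\em Non-Monotonic Reasoning}, Lecture Notes in Artificial
Intelligence 346, pages 1--18. Springer, 1989.

\end{thebibliography}
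\end{document}
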